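\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cb}{\mathcal{C}^\infty_b}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\oE}{\overline{\mathsf{E}}}
\newcommand{\oP}{\overline{\mathsf{P}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
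\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Higher-Order Wasserstein-Fisher-Rao Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clancy and Su\'arez proved that the covariant acceleration of a curve in Wasserstein-Fisher-Rao (WFR) space has the same energy as the acceleration of its particles on the cone, and conjectured the same for higher derivatives. We extend their identity to every order, with an explicit correction term, and characterize the smooth curves for which the conjecture holds. We then show that it fails in every dimension and at every order $k\ge3$, whichever measure on paths is used: the intrinsic spline cost of the data can be arbitrarily small while the Lagrangian spline cost is arbitrarily large. In dimension at least two we prove the reverse inequality between the lower semicontinuous envelopes of these costs, at all orders. For cubic splines, the two envelopes are equal exactly when the dimension is at least two.
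\end{abstract}

\section{Introduction}

A population is observed at times $0\le t_1<\dots<t_n\le1$, and the observations are finite measures $\nu_1,\dots,\nu_n$ on $\R^d$ whose masses need not agree. Should an interpolant be smooth as a curve of measures, or should each individual follow a smooth trajectory? The first requirement leads to an intrinsic but nonconvex problem, the \emph{$E$-spline} problem. The second leads to a linear program over measures on paths, the \emph{$P$-spline} problem. We would like to know when one can stand in for the other.

The intrinsic problem is posed in the WFR geometry \citep{kondratyev,chizat,liero2018}. At a finite measure $\mu$, a pair $(u,\beta)$ consisting of a vector field and a function has squared norm
\[
\|(u,\beta)\|_\mu^2=\int\left(|u|^2+4\beta^2\right)d\mu .
\]
The tangent space $T_\mu$ is the closure of $\{(\nabla\varphi,\varphi):\varphi\in\mathcal C_c^\infty(\R^d)\}$. We write $\Pi$ for the orthogonal projection onto it, put $\Pi^\perp=\Id-\Pi$, and call a pair \emph{normal} if it is orthogonal to $T_\mu$. A curve with velocity $(v_t,\alpha_t)=(\nabla\alpha_t,\alpha_t)$ solves
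\begin{equation}\label{eq:ce}
\partial_t\mu_t+\Div(v_t\mu_t)=4\alpha_t\mu_t .
\end{equation}
Individuals move on the cone over $\R^d$, whose radial coordinate records their mass.

The two descriptions agree at first order \citep[Theorem 15]{liero2016}. The main theorem of \citet[Theorem 6]{clancy} is that they also agree at second order: the squared covariant acceleration of a smooth curve and the mean squared acceleration of its particles have the same integral. Cubic $P$-splines are therefore a relaxation of cubic $E$-splines. At the end of their Section 3.3, they conjecture that the agreement continues for higher derivatives.

Both kinds of cubic splines were introduced in Wasserstein space by \citet{chen} and \citet{benamou}, and \citet{chewi} showed that they can differ for Gaussian data on the line. Later work includes time discretizations \citep{justiniano} and a phase-space formulation of $P$-splines \citep{brigati}. In WFR space, \citet{saidi} identify the covariant derivative along lifted geodesics with the one pulled back from the Wasserstein space of the cone, and \citet{sturm} computes the sectional curvature. To our knowledge, the conjecture has remained open. We will 1) prove an exact identity at every order and find all smooth curves that satisfy the conjecture; 2) show that $P$-splines of order $k\ge3$ are not a relaxation of $E$-splines, even up to a constant; and 3) prove a reverse inequality at every order when $d\ge2$, which for $k=2$ is a converse to the theorem of Clancy and Su\'arez.

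\section{Covariant Derivatives of Higher Order}

In this section, we compare the derivatives of a curve of measures with those of the particles in its flow.

\subsection{The Cone and the Flow Maps}

Away from its vertex, the cone is $\R^d\times(0,\infty)$ with the metric $r^2|dx|^2+dr^2$, and $(x,r)$ stands for a mass $r^2$ at $x$. We write tangent vectors in the orthonormal frame, so that a path $z=(x,r)$ has velocity $(r\dot x,\dot r)\in\R^{d+1}$. In this frame, the covariant derivative along $z$ \citep[Appendix B]{clancy} is $\partial_t+\Gamma$, where $\Gamma$ is the skew-symmetric map
\begin{equation}\label{eq:Gamma}
\Gamma(w,p)=\left(p\,\dot x,\,-\langle w,\dot x\rangle\right).
\end{equation}
Set $z^{(0)}=(0,r)$ and $z^{(j+1)}=(\partial_t+\Gamma)z^{(j)}$. Then $z^{(1)}$ is the velocity and $z^{(2)}$ is the acceleration. Multiplying $r$ by a constant multiplies each $z^{(j)}$ by that constant.

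Let $\Cb$ denote the smooth functions on $[0,1]\times\R^d$ that are bounded together with all their derivatives. A \emph{smooth curve} is a solution of \eqref{eq:ce} with $\alpha\in\Cb$ and $v=\nabla\alpha$, starting from a finite measure $\mu_0$ with a smooth, everywhere positive density. By \citet[Proposition 3.6]{maniglia}, it is given by
\[
\mu_t=(X_t)_\#(R_t^2\mu_0),\qquad \dot X_t=v_t(X_t),\quad \dot R_t=2\alpha_t(X_t)R_t,\quad X_0=\Id,\quad R_0=1 .
\]
The entries of $X-\Id$, $(\nabla X)^{\pm1}$ and $R^{\pm1}$ belong to $\Cb$. The \emph{flow measure} $P^\mu$ is the law of the path $(X_t(y),\sqrt{m_0}\,R_t(y))$, where $m_0=\mu_0(\R^d)$ and $y$ has law $\mu_0/m_0$.

The map
\[
I_t(u,\beta)=R_t\cdot(u,2\beta)\circ X_t
\]
is an isometry from the pairs at $\mu_t$ onto the fixed space $H=L^2(\mu_0;\R^{d+1})$. We call a field $\bu=(u_t,\beta_t)$ along the curve \emph{smooth} if $t\mapsto I_t\bu$ is in $\mathcal C^\infty([0,1];H)$. Its \emph{total derivative} is obtained by differentiating along each particle: $I_tD\bu=(\partial_t+\Gamma)I_t\bu$, with $\dot x=\dot X_t$ in \eqref{eq:Gamma}. For fields with entries in $\Cb$ this reads
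\begin{equation}\label{eq:D}
D\begin{pmatrix}u\\ \beta\end{pmatrix}=
\begin{pmatrix}\partial_tu+\nabla_vu+2\alpha u+2\beta v\\
\partial_t\beta+\nabla_v\beta+2\alpha\beta-\frac12\langle u,v\rangle\end{pmatrix},
\end{equation}
where $\nabla_v$ is the Euclidean directional derivative. On tangent fields, $\mathbf D=\Pi D$ is the WFR covariant derivative of \citet[Appendix A]{clancy}. The next lemma lets us iterate it. Write
\[
\|\bu\|_{(m)}=\max_{0\le l\le m}\ \sup_{t}\|D^l\bu\|_{\mu_t}.
\]

\begin{restatable}{lemma}{projlemma}\label{lem:proj}
If $\bu$ is a smooth field, so is $\Pi\bu$, and $\|\Pi\bu\|_{(m)}\le C\|\bu\|_{(m)}$. The constant depends on $\alpha$ and $m$, but not on $\mu_0$.
\end{restatable}
\begin{proof}
See Appendix \ref{app:identity}.
\end{proof}

\subsection{The Identity at Every Order}

The geometric and Lagrangian derivatives of order $k$ are
\[
G_k=\frac{\mathbf D^k}{dt^k}\mu_t=(\Pi D)^{k-1}(v,\alpha),\qquad L_k=D^{k-1}(v,\alpha).
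\]
By \eqref{eq:D}, $L_2=G_2=(a,b)$, where
\[
b=\partial_t\alpha+\tfrac12|\nabla\alpha|^2+2\alpha^2,\qquad a=\nabla b .
\]
We write $[v,u]=\nabla_vu-\nabla_uv$ for the Lie bracket, and define
\[
\cN(u,\beta)=-\Pi^\perp\left(\nabla^2\alpha\,u,\ \tfrac12\langle u,v\rangle\right).
\]

\begin{restatable}{theorem}{identitythm}\label{thm:identity}
For every smooth curve, every $k\ge1$ and every $t$,
\[
\int|z_t^{(k)}|^2\,dP^\mu(z)=\Big\|G_k+\sum_{j=2}^{k-1}D^{k-1-j}\cN G_j\Big\|_{\mu_t}^2 .
\]
In particular,
\[
\int|z_t^{(3)}|^2\,dP^\mu(z)=\|G_3\|_{\mu_t}^2+\frac14\inf_{\varphi\in\mathcal C_c^\infty}\int\left(\big|[v,a]-\nabla\varphi\big|^2+4\varphi^2\right)d\mu_t ,
\]
and the last term vanishes if and only if $[v_t,a_t]=0$.
\end{restatable}
\begin{proof}
See Appendix \ref{app:identity}.
\end{proof}

The sum is empty for $k\le2$, and the case $k=2$ is the theorem of Clancy and Su\'arez. At order three the correction is present in every dimension. For example, if $\alpha_t(x)=x_1$ near the origin, then $[v,a]=(4,0,\dots,0)$ there.

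The operator $\cN$ is the WFR counterpart of the normal tensor of \citet{gigli}. Formally it is the tensor of \citet{oneill} for the submersion described by \citet{gallouet}. The correction at order three is, up to normalization, the twisted part of the sectional curvature found by \citet{sturm}, evaluated on the velocity and the acceleration.

We can now say exactly which curves satisfy the conjecture.

\begin{restatable}{theorem}{rigiditythm}\label{thm:rigidity}
For a smooth curve, the following are equivalent.
\begin{enumerate}
\item[(i)] $\int|z_t^{(k)}|^2\,dP^\mu=\|G_k\|_{\mu_t}^2$ for all $k\ge1$ and all $t$.
\item[(ii)] The two sides have the same integral over $[0,1]$ for $k=3$ and for $k=4$.
\item[(iii)] Every $(t,x)$ with $v_t(x)\ne0$ has a neighborhood on which $b=\kappa_1(t)\alpha+\kappa_0(t)$, for some smooth functions $\kappa_0,\kappa_1$ of time alone.
\end{enumerate}
If $d=1$, the case $k=3$ suffices in (ii).
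\end{restatable}
\begin{proof}
See Appendix \ref{app:rigidity}.
\end{proof}

Condition (iii) is the geodesic equation $b=0$, up to a change of time and a rescaling of mass. Indeed, these two operations turn a potential $\tilde\alpha$ into $\alpha_t=\dot s\,\tilde\alpha_{s(t)}+\rho(t)$, and then
\[
b=\dot s^2\,\tilde b+\kappa_1\alpha+\kappa_0,\qquad \kappa_1=\ddot s/\dot s+4\rho,\qquad \kappa_0=\dot\rho+2\rho^2-\kappa_1\rho .
\]
Given $\kappa_0$ and $\kappa_1$, the last two equations can be solved locally for $\rho$ and $s$.

\section{E-Splines and P-Splines of Higher Order}

The results so far concern the flow measure. Another measure on paths might be cheaper, in which case $P$-splines could still be a relaxation of $E$-splines. In this section, we compare the two variational problems themselves.

\subsection{The Two Problems}

Fix $k\ge2$ and the knots $t_1,\dots,t_n$. As for splines of higher order on manifolds \citep{camarinha}, the $E$-cost of a smooth curve is $\mathcal E_k(\mu)=\int_0^1\|G_k\|_{\mu_t}^2dt$. Let $\Omega_k$ be the set of $H^k$ paths from $[0,1]$ to $\R^d\times(0,\infty)$. A probability measure $P$ on $\Omega_k$ has cost and projections
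\[
\mathcal C_k(P)=\int c_k\,dP,\qquad c_k(z)=\int_0^1|z_t^{(k)}|^2dt,\qquad \int f\,d\mu_t^P=\int r_t^2f(x_t)\,dP .
\]
For finite measures $\nu=(\nu_1,\dots,\nu_n)$, the values of the two problems are
\begin{align*}
\EE_k(\nu)&=\inf\{\mathcal E_k(\mu):\mu\text{ a smooth curve with }\mu_{t_i}=\nu_i\},\\
\PP_k(\nu)&=\inf\{\mathcal C_k(P):\mu^P_{t_i}=\nu_i\},
\end{align*}
with $\inf\emptyset=+\infty$. Let $\oE_k\le\EE_k$ and $\oP_k\le\PP_k$ be their lower semicontinuous envelopes for weak convergence of the data, tested against bounded continuous functions. This is the topology of the WFR distance \citep{liero2018}. The envelopes are the values obtained by tolerating an arbitrarily small error at the knots. All four values are homogeneous of degree one in $\nu$.

\begin{remark}
We exclude the vertex because $z^{(k)}$ is undefined there. Simply ignoring the times spent at the vertex would make the problem void for $k\ge3$: paths with $x$ constant and $r_t=((t-s)(s'-t))_+$ would be free, and they can match any data. Measures that reach the vertex as limits of admissible ones are accounted for by $\oP_k$.
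\end{remark}

\subsection{Failure of the Relaxation}

The theorem of Clancy and Su\'arez gives $\PP_2\le\EE_2$. Their conjecture, with any measure on paths in place of $P^\mu$, would give $\PP_k\le\EE_k$. No inequality of this kind is true.

\begin{restatable}{theorem}{gapthm}\label{thm:gap}
Let $d\ge1$ and $k\ge3$, and fix any $n\ge2k$ knots. For every $M>0$ there are data $\nu$ with smooth positive densities such that
\[
\EE_k(\nu)<1/M\qquad\text{and}\qquad\PP_k(\nu)\ge\oP_k(\nu)>M .
\]
\end{restatable}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

The proof rests on an explicit linear motion of the plane. Its velocity is a gradient, and its third derivative is a rotation of the particle labels, which $G_3$ does not see. Its second moments are not polynomial in time, so particles on polynomial trajectories cannot reproduce it. For $d\ge2$ we place this motion in a small region of $\R^d$. For $d=1$ we let it act on the cone itself, which is then locally a plane.

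\subsection{The Reverse Inequality}

The comparison that does extend to all orders runs in the other direction.

\begin{restatable}{theorem}{reversethm}\label{thm:reverse}
Let $d\ge2$ and $k\ge2$. If $P$ has finite cost and the measures $\mu^P_{t_i}$ are finite, there are smooth curves $\mu^m$ with $\mu^m_{t_i}\to\mu^P_{t_i}$ weakly for every $i$ and $\mathcal E_k(\mu^m)\to\mathcal C_k(P)$. Consequently $\oE_k\le\oP_k$.
\end{restatable}

The restriction on the dimension cannot be dropped, because flow lines in $\R$ do not cross. Crossing lines are also behind the Wasserstein example of \citet[Proposition 2]{chewi}.

\begin{restatable}{prop}{lineprop}\label{prop:line}
If $d=1$ and $n\ge3$, there are data with $\PP_2(\nu)=0<\oE_2(\nu)$.
\end{restatable}
\begin{proof}[Proofs]
See Appendix \ref{app:reverse}.
\end{proof}

Combining these results with $\PP_2\le\EE_2$ gives the following classification.

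\begin{corollary}
Let $k\ge2$ and $n\ge2k$. Then $\oP_k\le\oE_k$ holds for all data if and only if $k=2$, and $\oP_k=\oE_k$ holds for all data if and only if $k=2$ and $d\ge2$. For $k\ge3$ and $d\ge2$ we have $\oE_k\le\oP_k$, and $\oP_k$ is not bounded by any multiple of $\oE_k$.
\end{corollary}

The equality concerns the envelopes, and we do not claim that $\EE_2=\PP_2$ under exact interpolation. We leave open a description of $\oE_k$ for $k\ge3$.

\appendix

\section{Derivation of the correction term}\label{app:identity}

Carrying tangent spaces along the flow is the method used in Wasserstein space by \citet{ambrosio} and \citet{gigli}.

\projlemma*
\begin{proof}
As $\varphi$ ranges over $\mathcal C_c^\infty$, so does $\psi=\varphi\circ X_t$, and
\[
I_t(\nabla\varphi,\varphi)=A_tI_0(\nabla\psi,\psi),\qquad A_t=R_t\diag\left((\nabla X_t)^{-\top},1\right).
\]
With $T=I_0T_{\mu_0}\subset H$, it follows that
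\begin{equation}\label{eq:transport}
I_tT_{\mu_t}=A_tT,\qquad I_tT_{\mu_t}^\perp=A_t^{-\top}T^\perp .
\end{equation}
Let $B_t\colon T\to H$ be multiplication by $A_t$. Then
\[
I_t\Pi I_t^{-1}=B_t(B_t^*B_t)^{-1}B_t^* .
\]
The entries of $A^{\pm1}$ lie in $\Cb$ and depend only on $\alpha$. So $B_t$ is smooth in operator norm, $B_t^*B_t$ is bounded below, and all the bounds depend only on $\alpha$. Hence $I_t\Pi I_t^{-1}$ is smooth in operator norm, with derivatives bounded in terms of $\alpha$. Finally, $\Gamma$ has entries in $\Cb$, so $\|\bu\|_{(m)}$ is equivalent to the $\mathcal C^m([0,1];H)$ norm of $I_t\bu$, with constants depending only on $\alpha$ and $m$.
\end{proof}

We record two facts. First, a pair $(u,\beta)$ with entries in $\Cb$ is tangent at $\mu_t$ if and only if $u_t=\nabla\beta_t$. Sufficiency follows by cutting off $\beta$. Necessity follows because $\mu_t$ has a continuous positive density, so convergence in $L^2(\mu_t)$ implies convergence of distributions. Second, for $\varphi\in\Cb$, formula \eqref{eq:D} gives
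\begin{equation}\label{eq:bracket}
D(\nabla\varphi,\varphi)=(\nabla\tilde\varphi,\tilde\varphi)+\left(\tfrac12[v,\nabla\varphi],0\right),\qquad
\tilde\varphi=\partial_t\varphi+\tfrac12\langle v,\nabla\varphi\rangle+2\alpha\varphi .
\end{equation}
Thus $D(\nabla\varphi,\varphi)$ is tangent exactly when $[v,\nabla\varphi]=0$.

\identitythm*
\begin{proof}
We have $I_tL_1=(R_t\dot X_t,\dot R_t)$. By the definition of $D$, the value of $I_tL_k$ at $y$ is therefore $z_t^{(k)}$ for the path $(X_t(y),R_t(y))$. Hence $\int|z_t^{(k)}|^2dP^\mu=\|L_k\|_{\mu_t}^2$.

Let $\bu=(u,\beta)$ be a smooth tangent field. By \eqref{eq:transport}, $I_t\bu=A_t\tau_t$ for a smooth path $\tau$ in the closed subspace $T$, and
\[
I_tD\bu=A_t\dot\tau_t+(\dot A_tA_t^{-1}+\Gamma)I_t\bu,\qquad
\dot A_tA_t^{-1}=\left(2\alpha\Id-\diag(\nabla^2\alpha,0)\right)\circ X_t .
\]
The term $A_t\dot\tau_t$ corresponds to a tangent field. Modulo tangent fields, we obtain
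\[
D\bu\equiv2(\alpha u+\beta v,\ \alpha\beta)-\left(\nabla^2\alpha\,u,\ \tfrac12\langle u,v\rangle\right).
\]
The first pair on the right is $2(\nabla(\alpha\varphi),\alpha\varphi)$ when $\bu=(\nabla\varphi,\varphi)$. By density it is tangent whenever $\bu$ is. We conclude that
\begin{equation}\label{eq:gauss}
D\bu=\Pi D\bu+\cN\bu .
\end{equation}
Each $G_j$ is a smooth tangent field by Lemma \ref{lem:proj}, so $DG_j=G_{j+1}+\cN G_j$. Moreover $\cN G_1=0$, by \eqref{eq:bracket} with $\varphi=\alpha$. Induction on $k$ now gives
\[
L_k=G_k+\sum_{j=2}^{k-1}D^{k-1-j}\cN G_j .
\]

For $k=3$, the two terms $G_3$ and $\cN G_2$ are orthogonal. By \eqref{eq:bracket} and \eqref{eq:gauss}, $\cN G_2=\frac12\Pi^\perp([v,a],0)$, which gives the second formula. The pair $([v,a],0)$ is tangent only when $[v,a]=0$.
\end{proof}

\section{Proof of rigidity}\label{app:rigidity}

\rigiditythm*
\begin{proof}
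Clearly (i) implies (ii).

Assume (ii). By Theorem \ref{thm:identity} and continuity in $t$, equality at order three gives $[v,a]=0$ everywhere. Then $L_3=G_3$ is tangent, with vector component
\[
u_3=\partial_ta+\nabla_va+2\alpha a+2bv .
\]
It follows that $G_4=\Pi L_4$. Equality at order four therefore makes $L_4$ tangent for all $t$, and \eqref{eq:bracket} gives $[v,u_3]=0$.

We compute this bracket using only $[v,a]=0$. Differentiating that relation in time and substituting $\partial_tv=a-\nabla_vv-4\alpha v$, we get
\[
[v,\partial_ta]=[\nabla_vv,a]-4\langle v,a\rangle v .
\]
Since $v$ and $a$ commute, $\nabla_v\nabla_va=\nabla_v\nabla_av=\nabla_a\nabla_vv$, and so
\[
[\nabla_vv,a]+[v,\nabla_va]=\left(\nabla^2b\,\nabla^2\alpha-\nabla^2\alpha\,\nabla^2b\right)v .
\]
The right side vanishes. Indeed, $\nabla^2b\,v=\nabla^2\alpha\,a=\frac12\nabla\langle v,a\rangle$ is a gradient, so its Jacobian $\nabla_v\nabla^2b+\nabla^2b\,\nabla^2\alpha$ is symmetric, and the two Hessians commute. Lastly, $[v,2\alpha a+2bv]=2|v|^2a+2\langle v,a\rangle v$. Adding these identities,
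\begin{equation}\label{eq:parallel}
[v,u_3]=2\left(|v|^2a-\langle v,a\rangle v\right).
\end{equation}
For $d=1$ the right side is zero, so equality at order four need not be assumed.

Where $v\neq0$, the vanishing of \eqref{eq:parallel} gives $a=\kappa_1v$ for a smooth function $\kappa_1(t,x)$. The Jacobians of $a$ and $v$ are symmetric, so $\nabla\kappa_1$ is parallel to $v$. On the other hand, $0=[v,a]=\langle v,\nabla\kappa_1\rangle v$. Hence $\nabla\kappa_1=0$ and $\nabla(b-\kappa_1\alpha)=0$, which proves (iii).

Assume (iii), and put $L_0=(0,\frac12)$, so that $DL_0=L_1$ by \eqref{eq:D}. On a neighborhood as in (iii), $DL_1=\kappa_1L_1+2\kappa_0L_0$. By induction, each $L_k$ is there a combination of $L_0$ and $L_1$ with coefficients depending only on time. On the interior of $\{v=0\}$, the function $\alpha$ is locally independent of $x$, and each $L_k$ is locally a function of time multiplied by $L_0$. In both cases $L_k=(u_k,\beta_k)$ satisfies $u_k=\nabla\beta_k$. This holds on a dense subset of $[0,1]\times\R^d$, and so everywhere. All the $L_k$ are thus tangent, which gives $G_k=L_k$ and (i).
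\end{proof}

\section{Separation of the two costs}\label{app:gap}

\gapthm*

The lower bounds will use only the first $2k$ knots. Let $\omega_i=\prod_{j\ne i}(t_i-t_j)^{-1}$, where $1\le i,j\le2k$. The divided difference $\sum_i\omega_if(t_i)$ vanishes on polynomials of degree at most $2k-2$, and equals $1$ on $t^{2k-1}$. Let $\cV$ be the space of vectors $(q(t_i))_{i\le2k}$ with $q$ a polynomial of degree less than $k$, valued in $\C$ or in $\R^d$ according to context. In the complex case, the quadratic form $\sum_i\omega_iY_i^2$ vanishes on $\cV$. Comparing $Y$ with its orthogonal projection onto $\cV$ gives
\begin{equation}\label{eq:obstruction}
\Big|\sum_i\omega_iY_i^2\Big|\le C\,|Y|\dist(Y,\cV),\qquad Y\in\C^{2k}.
\end{equation}

\subsection{A linear motion of the plane}

Identify $\R^2$ with $\C$, and let $J$ be multiplication by $\ii$.

\begin{lemma}\label{lem:plane}
There are smooth functions $f_1,f_2\colon[0,1]\to\C$ and $\lambda\colon[0,1]\to\R$ such that the real-linear maps $F_t\zeta=f_1(t)\zeta+f_2(t)\bar\zeta$ and the function $h=f_1f_2$ satisfy
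\[
\det F_t>0,\qquad S_t:=\dot F_tF_t^{-1}\text{ is symmetric},\qquad \partial_t^3F_t=\lambda(t)F_tJ,\qquad \sum_i\omega_ih(t_i)\ne0 .
\]
\end{lemma}
\begin{proof}
For real $\ell$, the function $f=(1+t^2)e^{2\ii\ell\arctan t}$ satisfies
\[
\im(\bar f\dot f)=2\ell(1+t^2),\qquad \partial_t^3f=\frac{8\ii(\ell-\ell^3)}{(1+t^2)^3}\,f .
\]
Take $\ell=3/7$ and $\ell=8/7$, for which $\ell-\ell^3=120/343$ and $-120/343$. For $t\in\R$, set
\[
f_1=\sqrt8\,(1+t^2)e^{\frac{6\ii}7\arctan t},\qquad f_2=\sqrt3\,(1+t^2)e^{\frac{16\ii}7\arctan t},\qquad \lambda=\frac{960}{343(1+t^2)^3}.
\]
Then $\partial_t^3f_1=\ii\lambda f_1$ and $\partial_t^3f_2=-\ii\lambda f_2$, which says that $\partial_t^3F=\lambda FJ$. Also $\det F=|f_1|^2-|f_2|^2=5(1+t^2)^2$. The antisymmetric part of $F^\top\dot F$ is $J$ times
\[
\im(\bar f_1\dot f_1)-\im(\bar f_2\dot f_2)=2(1+t^2)\left(8\cdot\tfrac37-3\cdot\tfrac87\right)=0 ,
\]
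so $S=F^{-\top}(F^\top\dot F)F^{-1}$ is symmetric.

The rational function $\dot h/h=(4t+22\ii/7)/(1+t^2)$ has residue $25/7$ at $\ii$. This is not an integer, so $h$ is not a polynomial. Choose a real $t_*$ at which $\partial_t^{2k-1}h\ne0$. Then
\[
\sum_i\omega_ih(t_*+\tau t_i)=\frac{\partial_t^{2k-1}h(t_*)}{(2k-1)!}\,\tau^{2k-1}+O(\tau^{2k})
\]
is nonzero for small $\tau>0$. Replacing $t$ by $t_*+\tau t$, and multiplying $\lambda$ by $\tau^3$, gives the last property and preserves the others.
\end{proof}

We will construct curves $\mu^\eps$ that share one potential $\alpha$, and use the data $\nu^\eps=(\mu^\eps_{t_i})_{i\le n}$. Since $G_2=L_2$, every smooth normal field $\bn$ satisfies $G_k=(\Pi D)^{k-3}\Pi(L_3-\bn)$. Lemma \ref{lem:proj} then gives
\begin{equation}\label{eq:upper}
\EE_k(\nu^\eps)\le C\,\|L_3-\bn\|_{(k-3)}^2 ,
\end{equation}
with $C$ independent of $\eps$.

\subsection{Dimension one}\label{app:line}

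To a path $z=(x,r)$ we associate $\zeta=re^{\ii x}$, and to a tangent vector $(w,p)$ the number $(p+\ii w)e^{\ii x}$. By \eqref{eq:Gamma}, this standard identification turns $\partial_t+\Gamma$ into $\partial_t$. In particular $c_k(z)=\int_0^1|\partial_t^k\zeta|^2dt$.

\begin{proof}[Proof of Theorem \ref{thm:gap} for $d=1$]
Let $\alpha_t(x)=\frac12\langle e^{\ii x},S_te^{\ii x}\rangle$, which is in $\Cb$. Since $S_t$ is symmetric, $\partial_x\alpha=\langle\ii e^{\ii x},S_te^{\ii x}\rangle$, and the flow equations become
\[
\dot\zeta=(2\alpha+\ii\,\partial_x\alpha)\zeta=S_t\zeta .
\]
Thus $\zeta_t(\theta)=F_te^{\ii\theta}=r_t(\theta)e^{\ii x_t(\theta)}$, for $\theta\in\R$, is a family of flow lines. Here we choose $x_t(\theta)$ continuously. It is an increasing diffeomorphism in $\theta$, because $\det F_t>0$. Let $g$ be the centered Gaussian density of variance $\eps^{-2}$. Then
\[
\mu_t^\eps=(x_t)_\#\left(r_t^2\,g\,d\theta\right)
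\]
is a smooth curve with potential $\alpha$.

Represent a pair $(u,\beta)$ at $\mu_t^\eps$ by $(2\beta+\ii u)(x_t)\,\zeta_t\in L^2(g\,d\theta;\C)$. This is an isometry that turns $D$ into $\partial_t$. Under it, $L_3$ becomes $\lambda F_tJe^{\ii\theta}=\lambda\,\partial_\theta\zeta_t$. The field
\[
\bn=\lambda\Big(\partial_\theta\zeta_t+\frac{g'}{2g}\,\zeta_t\Big)
\]
is normal, because its inner product with $(\varphi',\varphi)$, for $\varphi\in\mathcal C_c^\infty$, is
\[
\lambda\int\partial_\theta\left(r_t^2\,\varphi(x_t)\,g\right)d\theta=0 .
\]
The difference $L_3-\bn=\frac12\eps^2\theta\,\lambda F_te^{\ii\theta}$ and each of its time derivatives have norm $O(\eps)$. By \eqref{eq:upper}, $\EE_k(\nu^\eps)=O(\eps^2)$.

For the lower bound, Taylor's formula gives $\dist((\zeta_{t_i})_i,\cV)\le C\sqrt{c_k(z)}$ for every $z\in\Omega_k$. Integrating \eqref{eq:obstruction} against any $P$ that interpolates data $\nu$, we find
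\[
\Big|\sum_i\omega_i\int e^{2\ii x}\,d\nu_i\Big|^2\le C\,\mathcal C_k(P)\sum_i\nu_i(\R).
\]
The integrals and the masses are weakly continuous, so for nonzero data the same bound holds with $\oP_k(\nu)$ in place of $\mathcal C_k(P)$. The masses of $\nu^\eps$ are bounded, and as $\eps\to0$,
\[
\int e^{2\ii x}\,d\mu_t^\eps=\int\left(f_1e^{\ii\theta}+f_2e^{-\ii\theta}\right)^2g\,d\theta\longrightarrow2h(t).
\]
By Lemma \ref{lem:plane}, $\oP_k(\nu^\eps)$ stays bounded away from zero. For small $\eps$, the data $\eps^{-1}\nu^\eps$ have the required properties.
\end{proof}

\subsection{Higher dimensions}

The cone is no longer flat, so the lower bound needs a different argument. We will show that, for a cheap measure on paths, almost all the mass is carried by paths on which $r$ is nearly constant, and that the positions of those paths are nearly polynomial.

\begin{proof}[Proof of Theorem \ref{thm:gap} for $d\ge2$]
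Extend $F_t$ to $\R^d$ by the identity on the last $d-2$ coordinates, and extend $S_t$ and $J$ by zero. The relations $\dot F=SF$ and $\partial_t^3F=\lambda FJ$ still hold. Let $\chi\in\mathcal C_c^\infty$ equal $1$ near the origin, and let $Z$ be a standard Gaussian vector. Define $\mu^\eps$ by
\[
\alpha_t(x)=\tfrac12\chi(x)\langle x,S_tx\rangle,\qquad \mu_0^\eps=\operatorname{law}(\eps F_0Z).
\]
For $y$ near the origin, $X_t(y)=\Phi_ty$ with $\Phi_t=F_tF_0^{-1}$, and $R_t(y)=1+O(|y|^2)$. Consequently the image of $\mu_t^\eps$ under $x\mapsto x/\eps$ converges weakly to the law of $F_tZ$.

\smallskip\noindent\emph{Step 1: the $E$-cost.}
Let $K=F_0JF_0^{-1}$. The maps $e^{sK}$ preserve $\mu_0^\eps$, so $(Ky,0)$ is normal at $\mu_0^\eps$. By \eqref{eq:transport},
\[
I_t\bn=\lambda A_t^{-\top}(Ky,0)=\lambda R_t^{-1}(\nabla X_t\,Ky,\,0)
\]
defines a smooth normal field. Near the origin, $I_tL_1=(\dot\Phi_ty,0)+O(|y|^2)$ and $\Gamma=O(|y|)$. Therefore
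\[
I_tL_3=(\partial_t^3\Phi_t\,y,0)+O(|y|^2),\qquad I_t\bn=(\lambda\Phi_tKy,0)+O(|y|^2).
\]
These expansions can be differentiated in time. They hold on all of $\R^d$, since every term and each of its time derivatives is $O(1+|y|)$. As $\partial_t^3\Phi=\lambda\Phi K$, we obtain $\|L_3-\bn\|_{(m)}=O(\eps^2)$ for every $m$. By \eqref{eq:upper},
\[
\EE_k(\nu^\eps)=O(\eps^4).
\]

It now suffices to prove that $\liminf_{\eps\to0}\eps^{-2}\oP_k(\nu^\eps)>0$, for then the data $\eps^{-3}\nu^\eps$ have the required properties. Suppose this fails. Along a sequence $\eps\to0$ we can then find measures $P_\eps$ with $\mathcal C_k(P_\eps)=o(\eps^2)$, such that the image of $\mu^{P_\eps}_{t_i}$ under $x\mapsto x/\eps$ converges weakly to the law of $F_{t_i}Z$. In particular $\int r_{t_i}^2\,dP_\eps\to1$.

\smallskip\noindent\emph{Step 2: the lower derivatives are small.}
We claim that
\begin{equation}\label{eq:sigma}
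\int\sigma^2\,dP_\eps\to0,\qquad\text{where }\ \sigma(z)=\max_{1\le j<k}\ \sup_t|z_t^{(j)}| .
\end{equation}
Along a path $z$, solve $\dot O=O\Gamma$ with $O_0=\Id$. The matrices $O_t$ are orthogonal, and the Cartan development $\gamma=Oz^{(0)}$ satisfies $|\gamma|=r$ and $\partial_t^j\gamma=Oz^{(j)}$. Let $q(t)=\sum_{j<k}q_jt^j$ be its Taylor polynomial at $0$. Then $|\partial_t^j(\gamma-q)|\le\sqrt{c_k(z)}$ on $[0,1]$ for $j<k$.

With norms taken in $L^2(P_\eps)$, it follows that $\|q(t_i)\|\to1$ at each of the $2k$ knots. By Lagrange interpolation the $\|q_j\|$ are bounded, and the polynomial $\|q(t)\|^2$, of degree at most $2k-2$, converges coefficientwise to $1$. Its coefficient of $t^{2j}$ is
\[
\|q_j\|^2+2\sum_{j<l\le\min(2j,k-1)}\langle q_l,q_{2j-l}\rangle .
\]
Downward induction gives $\|q_j\|\to0$ for $j=k-1,\dots,1$. Since $\sigma\le C\sum_{j\ge1}|q_j|+\sqrt{c_k}$, this proves \eqref{eq:sigma}.

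\smallskip\noindent\emph{Step 3: discarding paths of small total mass.}
Choose $\delta=\delta_\eps\to0$ with $\delta^{-2}\int\sigma^2dP_\eps\to0$, and call a path \emph{good} if $\sigma\le\delta r_0$. Recall that $|\dot r|\le\sigma$. On a good path, $|r_t/r_0-1|\le\delta$. On any other path, $r_t\le(1+\delta^{-1})\sigma$, so these paths carry a vanishing mass at every knot. Let $Q_\eps$ be the restriction of $r_0^2P_\eps$ to the good paths. Then the image of $Q_\eps$ under $z\mapsto x_{t_i}/\eps$ converges weakly to the law of $F_{t_i}Z$.

\smallskip\noindent\emph{Step 4: good paths are nearly polynomial.}
Write $\mathbf x=(x_{t_i})_{i\le2k}$. We claim that for small $\delta$, every good path satisfies
\begin{equation}\label{eq:poly}
\dist(\mathbf x,\cV)\le C\left(\delta|\mathbf x|+\sqrt{c_k(z)}/r_0\right),
\end{equation}
with $C$ depending only on $k$, $d$ and the knots. By homogeneity we may take $r_0=1$. Write $z^{(j)}=(w_j,p_j)$ and $W=\sup_t|w_1|$. By \eqref{eq:Gamma},
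\[
\dot x=w_1+(r^{-1}-1)w_1,\qquad \dot w_j=w_{j+1}-r^{-1}p_jw_1\quad(1\le j<k).
\]
For $\delta\le\frac12$, the last term in each equation has norm at most $2\delta W$. Define $\xi(t)=x_0+\sum_{j=1}^{k-1}w_j(0)t^j/j!$. Integrating the equations in turn, starting from $j=k-1$, gives
\[
\max\left(\sup_t|x-\xi|,\ \sup_t|w_1-\dot\xi|\right)\le\sqrt{c_k}+2k\delta W .
\]
Since $\xi$ has degree less than $k$, we have $\sup_t|\dot\xi|\le C\max_i|\xi(t_i)|$. Hence $W\le C(|\mathbf x|+\sqrt{c_k}+\delta W)$, and for small $\delta$ this yields $W\le C(|\mathbf x|+\sqrt{c_k})$. Substituting into the bound on $x-\xi$ proves \eqref{eq:poly}.

\smallskip\noindent\emph{Step 5: passing to the limit.}
The images of $Q_\eps$ under $z\mapsto\mathbf x/\eps$ are tight, by Step 3. Let $(Y_i)_{i\le2k}$ be distributed according to a subsequential limit, so that $Y_i$ has the law of $F_{t_i}Z$. We have
\[
\int\frac{c_k}{\eps^2r_0^2}\,dQ_\eps\le\eps^{-2}\mathcal C_k(P_\eps)\to0 .
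\]
Together with \eqref{eq:poly} and tightness, this shows that $\dist(\mathbf x/\eps,\cV)\to0$ in $Q_\eps$-measure. Thus $(Y_i)\in\cV$ almost surely.

Let $Y_i'$ and $Z'$ be the first two coordinates of $Y_i$ and $Z$, read as complex numbers. By \eqref{eq:obstruction}, $\sum_i\omega_i(Y_i')^2=0$ almost surely. But
\[
\mathbb E\,(Y_i')^2=\mathbb E\left(f_1(t_i)Z'+f_2(t_i)\overline{Z'}\right)^2=4h(t_i).
\]
Hence $\sum_i\omega_ih(t_i)=0$, contradicting Lemma \ref{lem:plane}.
\end{proof}

\section{Approximation by smooth curves}\label{app:reverse}

\reversethm*
\begin{proof}
Weak convergence is metrizable, so by a diagonal argument we may replace $P$ by approximations whose costs and projections at the knots converge. We do this three times.

First, draw independent paths $z^1,z^2,\dots$ from $P$. Apply the strong law of large numbers to $c_k$ and to $r_{t_i}^2f(x_{t_i})$, for $f$ in a countable convergence-determining family. This lets us assume $P=N^{-1}\sum_{l\le N}\delta_{z^l}$.

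Second, $z^{(k)}$ is the sum of $(r\,\partial_t^kx,\partial_t^kr)$ and a polynomial in derivatives of order less than $k$. So $c_k$ is continuous in the $H^k$ topology, and we may assume that each $z^l=(x^l,r^l)$ is smooth.

Third, $c_k$ is invariant under translations of $x$. For $l\ne l'$, the set $\{x_t^l-x_t^{l'}:t\in[0,1]\}$ has Lebesgue measure zero, because $d\ge2$. After arbitrarily small generic translations, we may therefore assume $|x^l_t-x^{l'}_t|>2\varrho$ for all $t$ and all $l\ne l'$, for some $\varrho>0$.

Let $\chi$ be smooth, equal to $1$ near the origin, and supported in the ball of radius $\varrho$. For $1\le j\le k$, write $(z^l)^{(j)}=r^l(u_j^l,2\beta_j^l)$ and define $\varphi_j\in\Cb$ by
\[
\varphi_j(t,x)=\sum_{l\le N}\chi(x-x_t^l)\left(\beta_j^l(t)+\langle u_j^l(t),x-x_t^l\rangle\right).
\]
Take $\alpha=\varphi_1$. At $x_t^l$ we have $\nabla\alpha=\dot x^l$ and $2\alpha=\dot r^l/r^l$, so $z^l_t=(X_t(x_0^l),r_0^lR_t(x_0^l))$. Let $\mu^\eps$ be the smooth curve with potential $\alpha$ that starts from the convolution of $\mu_0^P$ with a centered Gaussian of covariance $\eps^2\Id$. Then $\mu_t^\eps\to\mu_t^P$ weakly, and
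\begin{equation}\label{eq:Lconv}
\int_0^1\|L_k\|_{\mu_t^\eps}^2\,dt=\int c_k\big(X(y),R(y)\big)\,d\mu_0^\eps(y)\longrightarrow\mathcal C_k(P),
\end{equation}
since the integrand is bounded and continuous.

The fields $\be_j=L_j-(\nabla\varphi_j,\varphi_j)$ have entries in $\Cb$, do not depend on $\eps$, and vanish along the paths $x^l$. The same holds for every $D^m\be_j$, because $D$ differentiates along flow lines. Thus $I_tD^m\be_j$ is Lipschitz in $y$, uniformly in $t$, and vanishes at the points $x_0^l$. It follows that $\|\be_j\|_{(m)}=O(\eps)$ along $\mu^\eps$, for every $m$. Now $L_1=G_1$, and for $1\le j<k$,
\[
L_{j+1}-G_{j+1}=\Pi^\perp\be_{j+1}+\Pi D(L_j-G_j).
\]
The constants in Lemma \ref{lem:proj} do not depend on $\eps$, so induction gives $\|L_j-G_j\|_{(m)}=O(\eps)$ for all $j\le k$ and all $m$. With \eqref{eq:Lconv}, this proves $\mathcal E_k(\mu^\eps)\to\mathcal C_k(P)$.

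We have shown that $\oE_k\le\PP_k$. Since $\oE_k$ is lower semicontinuous, $\oE_k\le\oP_k$.
\end{proof}

\lineprop*
\begin{proof}
We use the complex notation of Appendix \ref{app:line}, and put $s_i=t_i-t_2$. Give weight $\frac12$ to each of the paths $\zeta_t=1\pm\ii(t-t_2)$, with $x_t=\pm\arctan(t-t_2)$. They have zero cost, so $\PP_2(\nu)=0$ for
\[
\nu_i=\tfrac12(1+s_i^2)\left(\delta_{\arctan s_i}+\delta_{-\arctan s_i}\right).
\]

Suppose that $\oE_2(\nu)=0$. By Theorem \ref{thm:identity} there are flow measures $P_m$ with $\mathcal C_2(P_m)\to0$ whose projections at the knots converge to $\nu$. With $U=\zeta_{t_2}$ and $V=\dot\zeta_{t_2}$, we have $\zeta_{t_i}=U+s_iV+o(1)$ in $L^2(P_m)$. Testing against $\cos^2x$ gives $\|\re U+s_i\re V\|^2\to1$ for $i=1,2,3$, and so $\|\re V\|\to0$. Testing against $\sin^2x$ at $t_2$ gives $\|\im U\|\to0$. Therefore
\[
\|\zeta_{t_3}-\Lambda\zeta_{t_1}\|_{L^2(P_m)}\to0,\qquad\text{where }\ \Lambda\zeta=\re\zeta+\ii\,\frac{s_3}{s_1}\im\zeta .
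\]
The real-linear map $\Lambda$ is invertible. It reverses the sign of the imaginary part, since $s_1<0<s_3$.

Under the measures $r_{t_1}^2P_m$, the difference $\zeta_{t_3}/r_{t_1}-\Lambda e^{\ii x_{t_1}}$ tends to zero in measure. So, outside a set of vanishing measure, $r_{t_3}\ge c\,r_{t_1}$ for a constant $c>0$. As $\nu_3$ is supported in $(-\frac\pi2,\frac\pi2)$, we then also have $|x_{t_3}|<\frac\pi2$ outside a set of vanishing measure.

The distribution of $x_{t_1}$ converges to $\nu_1$, which has one atom in $(0,\frac\pi2)$ and one in $(-\frac\pi2,0)$. For large $m$ there is thus a flow line with $x_{t_1}>0>x_{t_3}$, and another with $x_{t_1}<0<x_{t_3}$. This is impossible, because every flow map $X_t$ is increasing.
\end{proof}

\end{document}
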